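\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,bm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathrm{St}(p,V)}
\newcommand{\Sskew}{\mathcal S_{\rm skew}(p)}
\newcommand{\out}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Drm}{\mathrm D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
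\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calT}{\mathcal T}
\newcommand{\phibf}{{\bm\phi}}
\newcommand{\etabf}{{\bm\eta}}
\newcommand{\zetabf}{{\bm\zeta}}
\newcommand{\xibf}{{\bm\xi}}
\newcommand{\sigbf}{{\bm\sigma}}
\newcommand{\dbf}{{\bm d}}
\newcommand{\ebf}{{\bm e}}
\newcommand{\fbf}{{\bm f}}
\newcommand{\gbf}{{\bm g}}
\newcommand{\ubf}{{\bm u}}
\newcommand{\vbf}{{\bm v}}
\newcommand{\wbf}{{\bm w}}
\newcommand{\ybf}{{\bm y}}

\begin{document}
\title[The exact Newton method on the Stiefel manifold]{Local convergence and instability of the exact Riemannian Newton method on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the Riemannian Newton method on the real Stiefel manifold for orthogonally invariant energies, such as those of Kohn--Sham type. We consider exact, undamped steps with the $qR$ or polar retraction and ask whether the iterated subspaces converge near a minimizer that is nondegenerate on the Grassmann manifold. The answer depends on the number $p$ of orbitals. For $p=2$ they always do. The linear rate is $(\chi-1)^2/(\chi^2+1)$, where $\chi$ measures how far the Hessian is from being invariant under orbital rotations, and this rate is attained under a smoothness and compactness assumption. For arbitrary $p$ we prove local convergence if $\chi<3$. For every $p\ge3$, however, we construct a reduced Hartree--Fock model with a finite-rank pseudopotential whose unique, nondegenerate and gapped ground state is unstable for the method, with any prescribed growth rate of the error.
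\end{abstract}

\maketitle

\section{Introduction}
Ground states in the Kohn--Sham model minimize an energy over $p$-tuples of $L^2$-orthonormal orbitals, that is, over a Stiefel manifold. The energy depends only on the span of the orbitals. Newton's method can therefore be applied either on the Stiefel manifold or on its quotient, the Grassmann manifold. Altmann, Peterseim and Stykel~\cite{APS24} formulate both methods in the infinite-dimensional setting. They prove that the Stiefel Hessian vanishes on pairs of vertical directions, infer that solutions of the Newton equation are not unique, and pass to the quotient. Yet in their experiments, which use truncated inner iterations and a line search, the two methods perform almost equally well. This raises the question of what the Newton iteration on the Stiefel manifold itself does. Is it well defined, and does it converge?

On the Grassmann manifold, local quadratic convergence to a nondegenerate minimizer of a smooth energy is classical; see~\cite{EAS98,AMS08} and, for a discrete Kohn--Sham model, \cite{ZBJ15}. It is also known that Newton's method on a total space differs from the one on the quotient and suffers from the singularity of the Hessian at the solution~\cite[Ch.~9]{Bou23}. This motivates the quotient method of~\cite{AIDV09} and was studied numerically for the Hartree--Fock energy in~\cite{SACS25}. The convergence theorems for non-isolated solutions that we are aware of modify the Newton step, by truncating the rank~\cite{Zen23}, by regularization~\cite{RB23a,ZLOM26}, or by stopping a Krylov solver early~\cite{RB23b}. In the negative direction, Rebjock and Boumal~\cite{RB23a} show that a trust-region method with exact subproblem solves need not be captured by a manifold of minimizers. Their mechanism is a long step along this manifold. For an invariant energy, such a step is not harmful in itself, since rotating the orbitals does not change their span. To the best of our knowledge, neither convergence nor instability of the spans has been proved for the unmodified method.

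In this paper, we prove both, for real orbitals, exact undamped steps, and the two retractions used in~\cite{APS24}. In Section~\ref{sect:model}, we show that near a nondegenerate minimizer the Newton equation is always solvable. Contrary to the inference mentioned above, the solution is unique as soon as the gradient has rank at least $p-1$. Its vertical part, however, need not become small. As a result, the error is governed by a nonlinear map that is homogeneous of degree one, which we derive in Section~\ref{sect:error}. Section~\ref{sect:conv} contains the convergence results. They are stated in terms of a condition number~$\chi$ and cover all $p$ if $\chi<3$. For $p=2$, no restriction on $\chi$ is needed, and we determine the rate (Theorem~\ref{th:two}). Section~\ref{sect:inst} shows that this unconditional result fails for every $p\ge3$, even for a model with Coulomb repulsion, a nonlocal pseudopotential and a gapped ground state (Theorem~\ref{th:inst}). Explicit rates for linear eigenvalue problems are given in Section~\ref{sect:examples}.
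\smallskip

\textbf{Notation.}
We write $\Sskew$ for the real skew-symmetric $p\times p$ matrices, $E_{ij}$ for the matrix units, and $\langle F,G\rangle=\tr(F^TG)$ for matrices. Tuples of functions or functionals are rows and are multiplied by matrices from the right. For two such tuples, $\out{\vbf}{\wbf}$ is the matrix of the $L^2$-products, or of the duality pairings, of $v_i$ and $w_j$. Its trace is denoted by $(\vbf,\wbf)_{L^2}$ or $\langle\vbf,\wbf\rangle$, respectively. The \emph{rank} of a tuple is the dimension of the span of its components.

\section{Invariant Energies and the Newton Equation}\label{sect:model}
Let $\tilde V$ be a real Hilbert space that is continuously embedded in $L^2(\Omega)$, let $2\le p<\dim\tilde V\le\infty$, and set $V=\tilde V^p$. We consider an energy $\calE\in C^2(V)$ with $\calE(\phibf Q)=\calE(\phibf)$ for all $Q\in\mathrm O(p)$ on the Stiefel manifold
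\[
\St=\{\phibf\in V:\out{\phibf}{\phibf}=I_p\}.
\]

\begin{example}[Reduced Hartree--Fock model]\label{ex:rHF}
Let $\Omega\subset\R^3$ be bounded, $\tilde V=H^1_0(\Omega)$, and $\rho=\phibf\cdot\phibf=\sum_j\phi_j^2$. The Kohn--Sham energy without exchange-correlation term reads
\begin{equation}\label{eq:rHF}
\calE(\phibf)=\frac12\sum_{j=1}^p\Big(\|\nabla\phi_j\|_{L^2}^2+(\phi_j,\calP\phi_j)_{L^2}\Big)+\int_\Omega\vartheta\rho\,\mathrm dx+\frac12\,\calD(\rho,\rho).
\end{equation}
Here, $\calD(\rho,\rho')=\iint\rho(x)\rho'(y)|x-y|^{-1}\,\mathrm dx\,\mathrm dy$ is the Coulomb form and $\vartheta\in L^\infty(\Omega)$. The operator $\calP$ is symmetric and of finite rank, as is the nonlocal part of a separable pseudopotential~\cite{KB82}. The energy remains of class $C^2$ if the Dirac exchange term $-c\int\rho^{4/3}$ is added.
\end{example}

\subsection{Gradient and Hessian}
Differentiating the identity $\calE(\phibf\exp(t\varTheta))=\calE(\phibf)$, first in $t$ and then in $\phibf$, gives
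\begin{equation}\label{eq:invariance}
\Drm\calE(\phibf)[\phibf\varTheta]=0,\qquad
\Drm^2\calE(\phibf)[\phibf\varTheta,\vbf]=-\Drm\calE(\phibf)[\vbf\varTheta]
\end{equation}
for $\varTheta\in\Sskew$ and $\vbf\in V$. In particular, $\Lambda_\phibf=\out{\Drm\calE(\phibf)}{\phibf}$ is symmetric. The tangent space at $\phibf\in\St$ is the direct sum of the vertical space $\phibf\,\Sskew$ and the horizontal space
\[
\calH_\phibf=\{\vbf\in V:\out{\phibf}{\vbf}=0\}.
\]
The latter is the $p$-fold product of the $L^2$-orthogonal complement of the orbitals in $\tilde V$. In weak form, the Riemannian Hessian for the $L^2$-metric~\cite[Th.~3.1]{APS24} is
\[
h_\phibf(\etabf,\zetabf)=\Drm^2\calE(\phibf)[\etabf,\zetabf]-(\etabf\Lambda_\phibf,\zetabf)_{L^2}.
\]
The Newton equation asks for a tangent vector $\etabf$ such that
\begin{equation}\label{eq:Newton}
h_\phibf(\etabf,\zetabf)=-\Drm\calE(\phibf)[\zetabf]\qquad\text{for all }\zetabf\in T_\phibf\St.
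\end{equation}
A \emph{Newton step} replaces $\phibf$ by an orthonormal basis of the span of $\phibf+\etabf$, where $\etabf$ is any solution of~\eqref{eq:Newton}. This includes the $qR$ and the polar retraction. If $\etabf$ is a solution at $\phibf$, then $\etabf Q$ is one at $\phibf Q$. Hence, the choice of the basis has no influence on the sequence of spans.

Let $\gbf_\phibf\in\calH_\phibf^*$ be the restriction of $\Drm\calE(\phibf)$ to $\calH_\phibf$, and let $\calK_\phibf\colon\calH_\phibf\to\calH_\phibf^*$ represent the restriction of $h_\phibf$. These are the gradient and the Hessian on the Grassmann manifold.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
The frame $\phibf_*\in\St$ satisfies $\gbf_{\phibf_*}=0$, and $\calK_*=\calK_{\phibf_*}$ is coercive on $X=\calH_{\phibf_*}$ with respect to the norm of $V$.
\end{assumption}

\subsection{Solvability}
The vanishing of the vertical block of the Hessian is the content of~\cite[Th.~4.1]{APS24}. The next result takes the off-diagonal block into account.

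\begin{theorem}[Structure of the Newton equation]\label{th:structure}
Let $\ubf\in\calH_\phibf$, $\varTheta\in\Sskew$, and $Z=I_p+\varTheta$. Then $\etabf=\phibf\varTheta-\ubf$ solves~\eqref{eq:Newton} if and only if
\begin{equation}\label{eq:system}
\calK\ubf=\gbf Z\qquad\text{and}\qquad\out{\gbf}{\ubf}\text{ is symmetric},
\end{equation}
where $\calK=\calK_\phibf$ and $\gbf=\gbf_\phibf$. If $\calK$ is coercive, then a solution exists, $\ubf$ is unique, and $\langle\calK\ubf,\ubf\rangle\le\langle\gbf,\calK^{-1}\gbf\rangle$. In this case, $\varTheta$ is unique if and only if $\gbf$ has rank at least $p-1$.
\end{theorem}

\begin{proof}
For $\vbf\in\calH_\phibf$ and $\varXi\in\Sskew$, we obtain from~\eqref{eq:invariance} that
\[
h_\phibf(\phibf\varTheta,\vbf)=\langle\gbf\varTheta,\vbf\rangle,\qquad
h_\phibf(\phibf\varTheta,\phibf\varXi)=\tr\big(\Lambda_\phibf(\varTheta\varXi-\varXi\varTheta)\big)=0.
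\]
Horizontal test functions in~\eqref{eq:Newton} thus give $\calK\ubf=\gbf Z$. Vertical ones give $\langle\gbf\varXi,\ubf\rangle=0$ for all $\varXi\in\Sskew$, which is the symmetry condition.

If $\calK$ is coercive, then~\eqref{eq:system} says that $\ubf=\calK^{-1}(\gbf Z)$ and that $-\gbf\varTheta$ is the orthogonal projection of $\gbf$ onto $\gbf\,\Sskew$ in the inner product $\langle\,\cdot\,,\calK^{-1}\cdot\,\rangle$. This yields existence, the uniqueness of $\ubf$, and the bound. Finally, $\gbf\varXi=0$ means that the range of $\varXi$ lies in $\{c\in\R^p:\gbf c=0\}$. A nonzero skew-symmetric matrix with this property exists precisely if this space has dimension at least two.
\end{proof}

Multiplying $\gbf$ by a nonzero scalar does not change $\varTheta$ in~\eqref{eq:system}. This is why the vertical part of the step need not tend to zero with the gradient.

\section{The Error Recursion}\label{sect:error}
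Throughout this section and the next, Assumption~\ref{ass:nondeg} is in force.

\subsection{Local coordinates}
If $\out{\phibf_*}{\phibf}$ is invertible, then $\phibf$ has the same span as $\phibf_*+\ebf$ for exactly one $\ebf\in X$, which we call the \emph{error} of $\phibf$. Locally, $\|\ebf\|_V$ is equivalent to $\min_{Q\in\mathrm O(p)}\|\phibf-\phibf_*Q\|_V$. We set
\[
\phibf(\ebf)=(\phibf_*+\ebf)(I_p+\out{\ebf}{\ebf})^{-1/2},\qquad
\tau_\ebf\vbf=\vbf-\phibf(\ebf)\out{\phibf(\ebf)}{\vbf}.
\]
The map $\tau_\ebf\colon X\to\calH_{\phibf(\ebf)}$ commutes with right multiplication by matrices and has the inverse $\wbf\mapsto\wbf-(\phibf_*+\ebf)\out{\phibf_*}{\wbf}$. The Newton equation at $\phibf(\ebf)$ is therefore equivalent to~\eqref{eq:system}, posed in the fixed space $X$, with the data
\[
\gbf(\ebf)=\tau_\ebf^*\,\gbf_{\phibf(\ebf)},\qquad\calK(\ebf)=\tau_\ebf^*\,\calK_{\phibf(\ebf)}\tau_\ebf.
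\]

\begin{lemma}\label{lem:chart}
As $\ebf\to0$, we have $\calK(\ebf)\to\calK_*$ in norm and $\gbf(\ebf)=\calK_*\ebf+o(\|\ebf\|_V)$. Uniformly over all solutions $(\ubf,\varTheta)$ of~\eqref{eq:system} with these data, the error after the Newton step is
\begin{equation}\label{eq:update}
\ebf^+=\ebf-\ubf Z^{-1}+O(\|\ebf\|_V^3).
\end{equation}
If the vertical part of the step is omitted, the same holds with $\ubf$ in place of $\ubf Z^{-1}$.
\end{lemma}

\begin{proof}
The first claim follows from $\calE\in C^2$. The second follows by differentiating
\[
\langle\gbf(\ebf),\vbf\rangle=\Drm\calE(\phibf(\ebf))[\vbf]-\tr\big(\Lambda_{\phibf(\ebf)}\out{\phibf(\ebf)}{\vbf}\big)
\]
at $\ebf=0$. The new iterate has the span of $\phibf(\ebf)Z-\tau_\ebf\ubf$, which is that of $\phibf(\ebf)-\tau_\ebf\dbf$ with $\dbf=\ubf Z^{-1}$. Without the vertical part, we have $\dbf=\ubf$ instead. Consequently,
\begin{equation}\label{eq:exactupdate}
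\ebf^+=\ebf-\dbf\,\big(I_p+\out{\phibf(\ebf)}{\dbf}\big)^{-1}\big(I_p+\out{\ebf}{\ebf}\big)^{1/2}.
\end{equation}
Theorem~\ref{th:structure} and $\|Z^{-1}\|_2\le1$ give $\|\dbf\|_V\le C\|\ebf\|_V$. Since $\out{\phibf_*}{\dbf}=0$, both matrix factors are $I_p+O(\|\ebf\|_V^2)$.
\end{proof}

This suggests the following \emph{limit map}. If $\gbf=\calK_*\fbf$ has rank at least $p-1$, we solve~\eqref{eq:system} with $\calK=\calK_*$ and set
\[
\calT(\fbf)=\fbf-\ubf Z^{-1}.
\]
The map $\calT$ is homogeneous of degree one. Homogeneous limit maps are a classical tool for Newton's method at singular solutions; see~\cite{GO83}.

\subsection{Periodic rays}
To turn periodic rays of $\calT$ into Newton sequences, we need more regularity.

\begin{assumption}[Smoothness and compactness]\label{ass:smooth}
The energy is of class $C^\infty$, and $\calK_*=\calK_0+\calC$, where $\calC$ is compact and $\calK_0$ commutes with right multiplication by matrices.
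\end{assumption}

This holds for every smooth energy in finite dimensions. It also holds for~\eqref{eq:rHF}, with or without the Coulomb term, where we can take $\calK_0=-\Delta$.

\begin{lemma}\label{lem:rays}
Let Assumption~\ref{ass:smooth} hold. Let $(\fbf_k)_{k\in\mathbb Z}$ be a periodic sequence in $X$ such that $\calK_*\fbf_k$ has rank at least $p-1$ and $\calT(\fbf_k)=r\fbf_{k+1}$, where $0<r\ne1$. Set $\mathbb I=\{k\in\mathbb Z:r^k\le1\}$. Then, for all small $s>0$, there is a Newton sequence with nonzero errors $(\ebf_k)_{k\in\mathbb I}$ and uniquely solvable Newton equations such that
\[
\sup_{k\in\mathbb I}\|\ebf_k\|_V\le Cs\qquad\text{and}\qquad r^{-k}\ebf_k-s\fbf_k\to0\quad\text{as }|k|\to\infty.
\]
\end{lemma}

\begin{proof}
We use the Lyapunov--Perron method with exponential weights, as in the pseudo-stable manifold theorem~\cite{Irw80}. The function $s^{-1}\gbf(s\fbf)=\int_0^1\Drm\gbf(ts\fbf)[\fbf]\,\mathrm dt$ is smooth in $(s,\fbf)$ and has rank at least $p-1$ near $(0,\fbf_k)$. There, $\varTheta$ solves a nonsingular linear system with smooth coefficients. By~\eqref{eq:exactupdate}, the map $(s,\fbf)\mapsto s^{-1}(s\fbf)^+$ extends smoothly to $s=0$ with the value $\calT(\fbf)$. Moreover,
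\[
\calT(\fbf)=\big[\calK_*^{-1}\big(\calC(\fbf Z)-(\calC\fbf)Z\big)\big]Z^{-1},\qquad Z=Z(\fbf)\in\R^{p\times p},
\]
shows that $\Drm\calT(\fbf_k)$ is compact.

Let $m$ be the period and $\omega=r^m$. Then $m$ Newton steps take $s\fbf$ to $s\omega F(s,\fbf)$, where $F$ is smooth near $(0,\fbf_0)$, $F(0,\fbf_0)=\fbf_0$, and $L=\Drm_\fbf F(0,\fbf_0)$ is compact. The ansatz $\ebf_{mj}=s\omega^j(\fbf_0+\xibf_j)$, $j\in\mathbb I$, leads to
\begin{equation}\label{eq:LP}
\xibf_{j+1}=L\xibf_j+R(s\omega^j,\xibf_j),\qquad R(t,\xibf)=F(t,\fbf_0+\xibf)-\fbf_0-L\xibf,
\end{equation}
with $\|R(t,0)\|_V\le C|t|$ and $\|\Drm_\xibf R(t,\xibf)\|\le C(|t|+\|\xibf\|_V)$.

By compactness, there is a $\mu$ strictly between $1$ and $\omega$ such that $L$ has no spectrum of modulus $\mu$. Let $P_-$ and $P_+$ be the spectral projections for the inside and the outside of this circle. Put $G_n=L^nP_-$ for $n\ge0$ and $G_n=-L^nP_+$ for $n<0$, where $L$ is inverted on the range of $P_+$. Then $\sum_n\mu^{-n}\|G_n\|<\infty$, and $G_{n+1}-LG_n$ is the identity for $n=-1$ and zero otherwise. Since $\omega^j\le\mu^j\le1$ on $\mathbb I$, the map
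\[
(\xibf_j)_{j\in\mathbb I}\mapsto\Big(\sum_{i\in\mathbb I}G_{j-1-i}R(s\omega^i,\xibf_i)\Big)_{j\in\mathbb I}
\]
is, for small $s$, a contraction of a ball of radius $C's$ in the norm $\sup_j\mu^{-j}\|\xibf_j\|_V$. Its fixed point solves~\eqref{eq:LP} and satisfies $\|\xibf_j\|_V\le C's\mu^j$. The claim for the intermediate indices follows from the smoothness of a single step.
\end{proof}

\section{Local Convergence}\label{sect:conv}
Although the energy is invariant, the Hessian at the fixed frame $\phibf_*$ is in general not invariant under $\vbf\mapsto\vbf Q$. To quantify this, we call an inner product on $X$ \emph{invariant} if these maps are isometries for all $Q\in\mathrm{SO}(p)$. The \emph{gauge condition number} $\chi$ is the infimum of all $c\ge1$ for which some invariant inner product satisfies
\begin{equation}\label{eq:chi}
(\vbf,\vbf)\le\langle\calK_*\vbf,\vbf\rangle\le c\,(\vbf,\vbf)\qquad\text{for all }\vbf\in X.
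\end{equation}
It is finite because the inner product of $V$ is invariant. For an invariant inner product, right multiplication by $\varTheta\in\Sskew$ is skew-adjoint and commutes with the Riesz map. We may therefore identify $X^*$ with $X$ and write~\eqref{eq:system} as $\calK\ubf=\gbf Z$ and $(\gbf\varXi,\ubf)=0$ for all $\varXi\in\Sskew$.

\subsection{An arbitrary number of orbitals}

\begin{theorem}[Convergence for general $p$]\label{th:general}
Let Assumption~\ref{ass:nondeg} hold.
\begin{enumerate}
\item[(a)] For every $r>(\chi-1)/2$, there is an equivalent norm on $X$ such that $\|\ebf^+\|\le r\|\ebf\|$ for all small $\ebf$ and all solutions of the Newton equation. In particular, the spans converge locally at least linearly if $\chi<3$.
\item[(b)] If the vertical part of each step is omitted, this estimate holds for every $r>(\chi-1)/(\chi+1)$. The modified method thus converges locally for all $p$ and $\chi$.
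\end{enumerate}
\end{theorem}

\begin{proof}
Let $c>\chi$ and $q=(c-1)/(c+1)$. After scaling a suitable inner product in~\eqref{eq:chi}, the spectrum of $\calK_*^{-1}$ lies in $(1-q,1+q)$. For small $\ebf$, we then have $\calM:=\calK(\ebf)^{-1}=I+\calQ$ with a self-adjoint $\calQ$ and $\|\calQ\|\le q$. Put $\gbf=\gbf(\ebf)$ and $\tilde\ebf=\calM\gbf=\ebf+o(\|\ebf\|)$.

(a) Since $(\gbf\varTheta,\ubf)=0$ and $\ubf=\calM(\gbf Z)$, we have
\[
(1-q)\|\gbf Z\|^2\le(\gbf Z,\ubf)=(\gbf,\ubf)=(\tilde\ebf,\gbf Z),
\]
and hence $\|\gbf Z\|\le\|\tilde\ebf\|/(1-q)$. Furthermore,
\[
\tilde\ebf-\ubf Z^{-1}=\big((\calQ\gbf)\varTheta-\calQ(\gbf\varTheta)\big)Z^{-1}.
\]
The operator $(\vbf,\wbf)\mapsto(\vbf\varTheta-\wbf)Z^{-1}$ from $X\times X$ to $X$ has norm one. Indeed, its adjoint is an isometry because $\|\ybf\|^2+\|\ybf\varTheta\|^2=\|\ybf Z^T\|^2$. It follows that
\[
\|\tilde\ebf-\ubf Z^{-1}\|\le q\big(\|\gbf\|^2+\|\gbf\varTheta\|^2\big)^{1/2}=q\|\gbf Z\|\le\frac{q}{1-q}\|\tilde\ebf\|=\frac{c-1}{2}\|\tilde\ebf\|.
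\]
We choose $c<1+2r$ and apply Lemma~\ref{lem:chart}.

(b) Let $\|\vbf\|_\calM^2=(\calM\vbf,\vbf)$. Wielandt's inequality~\cite[Sect.~7.4]{HJ13} states that $|(\calM\vbf,\wbf)|\le q\|\vbf\|_\calM\|\wbf\|_\calM$ whenever $(\vbf,\wbf)=0$. Hence,
\[
\|\gbf\varTheta\|_\calM^2=-(\calM\gbf,\gbf\varTheta)\le q\|\gbf\|_\calM\|\gbf\varTheta\|_\calM.
\]
Since $\tilde\ebf-\ubf=-\calM(\gbf\varTheta)$, this gives $\|\tilde\ebf-\ubf\|\le q\|\tilde\ebf\|$ in the norm induced by $\calK(\ebf)$. We choose $c$ with $q<r$. Lemma~\ref{lem:chart} then yields the claim in the norm induced by $\calK_*$.
\end{proof}

\subsection{Two orbitals}
For $p=2$, the matrix $J=E_{12}-E_{21}$ spans $\Sskew$ and defines a complex structure on $X$. The appropriate norm is obtained by averaging the inverse of the Hessian over rotations.

\begin{theorem}[Unconditional convergence for $p=2$]\label{th:two}
Let $p=2$, let Assumption~\ref{ass:nondeg} hold, and set
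\[
r_*=\frac{(\chi-1)^2}{\chi^2+1}<1.
\]
\begin{enumerate}
\item[(a)] We have $\chi=\sup_{\vbf\ne0}\langle\calK_*(\vbf J),\vbf J\rangle/\langle\calK_*\vbf,\vbf\rangle$. The Newton equation is uniquely solvable for all small $\ebf\ne0$, and there is an equivalent norm on $X$ with
\[
\|\ebf^+\|\le\big(r_*+o(1)\big)\|\ebf\|\qquad\text{as }\ebf\to0.
\]
\item[(b)] If, in addition, Assumption~\ref{ass:smooth} holds and $\chi>1$, then there are Newton sequences with arbitrarily small initial error for which $r_*^{-k}\ebf_k$ converges to a nonzero limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Unique solvability follows from Theorem~\ref{th:structure}, since $\gbf(\ebf)\ne0$ for small $\ebf\ne0$. Let $\calM=\calK_*^{-1}$ and define the symmetric operators
\[
\calM_\pm\gbf=\tfrac12\big(\calM\gbf\pm\calM(\gbf J)J^T\big).
\]
They satisfy $\calM_\pm(\gbf J)=\pm(\calM_\pm\gbf)J$, and $\calM_+$ is coercive. Thus, $(\vbf,\wbf)=\langle\calM_+^{-1}\vbf,\wbf\rangle$ is an invariant inner product, which we use to identify $X^*$ with $X$. With
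\[
\ii\vbf=\vbf J,\qquad(\vbf,\wbf)_{\mathbb C}=(\vbf,\wbf)+\ii(\vbf,\ii\wbf),
\]
the space $X$ becomes a complex Hilbert space. We have $\calM=I+\calQ$, where $\calQ$ is \emph{antilinear} and self-adjoint for the real inner product. In particular, the spectrum of $\calQ$ is symmetric about zero, and $q=\|\calQ\|<1$.

The quadratic forms $\langle\calK_*\vbf,\vbf\rangle$ and $\langle\calK_*(\ii\vbf),\ii\vbf\rangle$ are represented by $(I+\calQ)^{-1}$ and $(I-\calQ)^{-1}$. The supremum in (a) therefore equals $(1+q)/(1-q)$. It is a lower bound for every $c$ in~\eqref{eq:chi}, and a multiple of the present inner product attains it. Hence,
\[
\chi=\frac{1+q}{1-q},\qquad r_*=\frac{2q^2}{1+q^2}.
\]

Next, we estimate the limit map. By homogeneity, it suffices to consider $\fbf=\gbf+\calQ\gbf$ with $\|\gbf\|=1$. Put $w=(\calQ\gbf,\gbf)_{\mathbb C}$, so that $|w|\le q$. The matrix $Z=I_2+\theta J$ acts as the number $z=1+\ii\theta$. By antilinearity,
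\begin{equation}\label{eq:Ttwo}
\ubf=z\gbf+\bar z\,\calQ\gbf,\qquad\calT(\fbf)=\Big(1-\frac{\bar z}{z}\Big)\calQ\gbf.
\end{equation}
The condition $(\ubf,\ii\gbf)=0$ reads $\Imag(z+\bar zw)=0$ and shows that $z$ is a positive multiple of $1-w$. Consequently,
\[
\|\calT(\fbf)\|\le\frac{2q\,|\Imag w|}{|1-w|},\qquad\|\fbf\|\ge|(\fbf,\gbf)_{\mathbb C}|=|1+w|.
\]
Using $|1-w^2|^2=(1-|w|^2)^2+4(\Imag w)^2$, we arrive at
\[
\frac{\|\calT(\fbf)\|^2}{\|\fbf\|^2}\le q^2\,\frac{4(\Imag w)^2}{(1-|w|^2)^2+4(\Imag w)^2}\le q^2\,\frac{4q^2}{(1-q^2)^2+4q^2}=r_*^2.
\]
For general data in~\eqref{eq:system}, we have $\theta=-\langle\gbf J,\calK^{-1}\gbf\rangle/\langle\gbf J,\calK^{-1}(\gbf J)\rangle$. Thus, $\ubf Z^{-1}/\|\gbf\|$ is a uniformly continuous function of $\gbf/\|\gbf\|$ and of $\calK$ near $\calK_*$. Lemma~\ref{lem:chart} now gives $\ebf^+=\calT(\ebf)+o(\|\ebf\|)$, which proves (a).

Under Assumption~\ref{ass:smooth}, the operator $\calK_*$, and hence $\calM$, commutes with $\ii$ up to a compact operator. Therefore, $\calQ$ is compact, and there is a unit vector $\vbf$ with $\calQ\vbf=q\vbf$. For $\gbf=\exp(\ii\pi/4)\vbf$, we find $\calQ\gbf=-\ii q\gbf$, $\fbf=(1-\ii q)\gbf$, and $z=1+\ii q$. Then~\eqref{eq:Ttwo} yields
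\[
\calT(\fbf)=\frac{2q^2}{1+\ii q}\,\gbf=r_*\fbf,
\]
and (b) follows from Lemma~\ref{lem:rays}.
\end{proof}

\begin{remark}[The orbitals keep rotating]
Along the sequences in (b), $|\theta_k|$ tends to $q=(\chi-1)/(\chi+1)>0$. With either retraction, each step asymptotically rotates the frame by the angle $\arctan q$. The spans converge, but the frames do not.
\end{remark}

\section{Instability for Three or More Orbitals}\label{sect:inst}
We now show that Theorem~\ref{th:two} has no counterpart for $p\ge3$.

\begin{theorem}[Unstable ground state]\label{th:inst}
Let $p\ge3$, $r>1$, and let $\Omega\subset\R^3$ be a bounded domain. There exist $\vartheta\in C^\infty(\overline\Omega)$ and a symmetric finite-rank operator $\calP$ with kernel in $C_c^\infty(\Omega\times\Omega)$ such that the energy~\eqref{eq:rHF} has the following properties.
\begin{enumerate}
\item[(a)] Its minimizer $\phibf_*$ on $\St$ is unique up to $\mathrm O(p)$ and satisfies Assumption~\ref{ass:nondeg}. The orbitals belong to the $p$ lowest eigenvalues of the mean-field operator, and $\lambda_p<\lambda_{p+1}$.
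\item[(b)] There is a Newton sequence with errors $(\ebf_k)_{k\le0}$ and uniquely solvable Newton equations such that
\[
C^{-1}r^k\le\|\ebf_k\|_V\le Cr^k\qquad\text{for all }k\le0.
\]
\item[(c)] There is a $\delta>0$ such that every neighborhood of $\phibf_*$ contains a nonempty open set of initial guesses from which finitely many uniquely determined Newton steps lead to an error of norm larger than $\delta$.
\end{enumerate}
\end{theorem}

The proof needs two preparations. We first construct a finite-dimensional Hessian whose limit map has an expanding ray of period two. It rests on two rotations in different planes, which are not available for $p=2$. We then show that the Coulomb term can produce any positive definite form on a finite-dimensional space of variations.

\subsection{An expanding ray}
For $k\in\{0,1\}$, we write $k'=1-k$ and define
\[
\varTheta_0=E_{12}-E_{21},\qquad\varTheta_1=E_{23}-E_{32},\qquad Z_k=I_p+\varTheta_k,
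\]
as well as the $2p\times p$ matrices
\[
F_0=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad F_1=\begin{bmatrix}0\\I_p\end{bmatrix},\qquad U_k=(F_k-rF_{k'})Z_k.
\]

\begin{lemma}\label{lem:model}
Let $p\ge3$ and $r>1$. There is a symmetric positive definite operator $K$ on $\R^{2p\times p}$ such that, for $k=0,1$, the matrix $G_k=K(F_k)$ has rank $p$, $K(U_k)=G_kZ_k$, and $G_k^TU_k$ is symmetric.
\end{lemma}

\begin{proof}
Let $S_0=E_{33}$ and $S_1=E_{11}$, so that $S_kZ_k=Z_k^TS_k=S_k$ and $\tr(S_kZ_{k'})=1$. With $t=r/(1-r^2)-1/r$, we set
\[
Y_0=\frac1{pr}I_p-\frac1r(E_{12}+E_{13})-tE_{23},\qquad
Y_1=\frac1{pr}I_p+\frac1r(E_{32}-E_{31})+tE_{21}.
\]
Both matrices are triangular and invertible. Since $\varTheta_1\varTheta_0=E_{31}$ and $\varTheta_0\varTheta_1=E_{13}$, we have $\tr Y_k=\tr(Y_k\varTheta_k)=1/r$, $\tr(Y_k\varTheta_{k'})=t$, and $\tr(Y_k\varTheta_{k'}\varTheta_k)=-1/r$. Hence,
\begin{equation}\label{eq:traces}
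\tr(Z_k^TY_k)=0,\qquad\tr(Y_kZ_{k'})=\tr(Z_k^TY_kZ_{k'})=\frac{r}{1-r^2}.
\end{equation}
We define $G_k$ through its two blocks, $G_k^TF_k=S_k+rY_k$ and $G_k^TF_{k'}=Y_k$. Then $G_k$ has rank $p$ and
\[
G_k^TU_k=S_k,\qquad G_k^TU_{k'}=\big((1-r^2)Y_k-rS_k\big)Z_{k'}.
\]
It remains to find a positive definite $K$ that maps
\[
(A_1,\dots,A_4)=(F_0,U_0,F_1,U_1)\quad\text{to}\quad(B_1,\dots,B_4)=(G_0,G_0Z_0,G_1,G_1Z_1).
\]
From~\eqref{eq:traces}, we obtain
\[
N=\big[\langle B_i,A_j\rangle\big]_{i,j=1}^4=\begin{bmatrix}2&1&1/r&0\\1&1&0&0\\1/r&0&2&1\\0&0&1&1\end{bmatrix}.
\]
This matrix is symmetric. It is positive definite because $r>1$ and
\[
x^TNx=(x_1+x_2)^2+(x_3+x_4)^2+x_1^2+x_3^2+\tfrac2r\,x_1x_3.
\]
As in multiple secant updates~\cite{Sch83}, we now put
\[
K(F)=\sum_{i,j=1}^4(N^{-1})_{ij}\,\langle B_j,F\rangle\,B_i+P(F),
\]
where $P$ is the orthogonal projection onto $\{A_1,\dots,A_4\}^\perp$. Then $K$ is symmetric positive semidefinite and $K(A_j)=B_j$. If $\langle K(F),F\rangle=0$, then $F$ is a combination of the $A_j$ that is orthogonal to all $B_i$, and hence $F=0$.
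\end{proof}

\subsection{Prescribing the Coulomb form}

\begin{lemma}\label{lem:Coulomb}
Let $b$ be a positive definite quadratic form on $\R^{m\times p}$. Then there exist an orthonormal frame $\phibf_*\in C_c^\infty(\Omega)^p$ and a linearly independent tuple $\sigbf\in C_c^\infty(\Omega)^m$ with $\out{\phibf_*}{\sigbf}=0$ such that
\[
4\,\calD\big(\phibf_*\cdot(\sigbf F),\phibf_*\cdot(\sigbf F)\big)=b(F)\qquad\text{for all }F\in\R^{m\times p}.
\]
\end{lemma}

\begin{proof}
We use Newton's theorem~\cite[Th.~9.7]{LL01}, by which the Coulomb kernel acts on radial charges as $1/\max(|x|,|y|)$. It has two consequences for a radial function $n$ with support in a ball and with integral zero. The potential of $n$ vanishes outside the ball, and
\begin{equation}\label{eq:radial}
\calD(n,n)=\int_0^\infty\Big(\int_{|x|<s}n\,\mathrm dx\Big)^2\,\frac{\mathrm ds}{s^2}.
\end{equation}
Let $Y\in\R^{m\times p}$ and $0<\nu<1/6$. We choose $2p$ smooth radial functions $\alpha_j,\beta_j$ of unit $L^2$-norm with pairwise disjoint supports. The $\alpha_j$ are supported in the shell $\frac13-\nu<|x|<\frac13$ and the $\beta_j$ in the shell $\frac12<|x|<\frac12+\nu$. We call the pair $(\phibf,\sigbf)$ with
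\[
\phi_j=\alpha_j+\beta_j,\qquad\sigma_i=\sum_{j=1}^pY_{ij}(\alpha_j-\beta_j)
\]
a \emph{cell}. It satisfies $\out{\phibf}{\phibf}=2I_p$, $\out{\phibf}{\sigbf}=0$, and
\[
n_F:=\phibf\cdot(\sigbf F)=\sum_{j=1}^p(Y^TF)_{jj}\,(\alpha_j^2-\beta_j^2).
\]
For $n=n_F$, the inner integral in~\eqref{eq:radial} equals $\langle Y,F\rangle$ on $[\frac13,\frac12]$. It vanishes outside $[\frac13-\nu,\frac12+\nu]$ and is bounded independently of $\nu$. Therefore, the quadratic form $F\mapsto\calD(n_F,n_F)$ tends to $F\mapsto\langle Y,F\rangle^2$ as $\nu\to0$.

The convex cone generated by the forms of all cells is thus dense in the cone of positive semidefinite forms. In finite dimensions, a convex set and its closure have the same interior. Hence, $b/4$ is a finite positive combination of forms of cells.

We move these cells into disjoint balls in $\Omega$ by dilations and translations. This multiplies their forms by positive constants, and rescaling each $\sigbf$ produces the required coefficients. Now we add up the cells. Different balls do not interact, so the forms add up to $b/4$. The sum satisfies $\out{\phibf}{\sigbf}=0$ and $\out{\phibf}{\phibf}=c^2I_p$ with some $c>0$, and $(\phibf/c,c\,\sigbf)$ is the desired pair. The $\sigma_i$ are linearly independent because $b$ is definite.
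\end{proof}

\subsection{Construction of the energy}

\begin{proof}[Proof of Theorem~\ref{th:inst}]
Let $K$ be as in Lemma~\ref{lem:model}, and let $\varepsilon>0$ be smaller than its lowest eigenvalue. We apply Lemma~\ref{lem:Coulomb} with $m=2p$ and $b(F)=\langle K(F)-\varepsilon F,F\rangle$, and set
\[
\fbf_k=\sigbf F_k,\qquad\ubf_k=\sigbf U_k=(\fbf_k-r\fbf_{k'})Z_k.
\]
For $\vbf\in X=\calH_{\phibf_*}$, let $\calB\vbf$ be the componentwise $L^2$-projection of $4\big(|\cdot|^{-1}*(\phibf_*\cdot\vbf)\big)\phibf_*$ onto the orthogonal complement of the orbitals. This operator is positive semidefinite, and polarization gives $\out{\sigbf}{\calB(\sigbf F)}=K(F)-\varepsilon F$.

\emph{Step 1: the mean-field operator.} We define two $p$-tuples by
\begin{equation}\label{eq:y}
r\ybf_{k'}=(\calB\ubf_k)Z_k^{-1}-\calB\fbf_k,\qquad k=0,1,
\end{equation}
and write $(\ybf_0,\ybf_1)=(y_1,\dots,y_{2p})$. The functions $y_i$ belong to $C_c^\infty(\Omega)$ and are orthogonal to the orbitals. Lemma~\ref{lem:model} yields
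\[
r\out{\sigbf}{\ybf_{k'}}=(G_kZ_k-\varepsilon U_k)Z_k^{-1}-(G_k-\varepsilon F_k)=r\varepsilon F_{k'},
\]
that is, $(\sigma_i,y_j)_{L^2}=\varepsilon\delta_{ij}$. Let $W$ be the span of all $\phi_{*,j}$ and $\sigma_i$, let $\Pi$ be the $L^2$-orthogonal projection onto $W$, and put $v^\perp=v-\Pi v$. The linear map $\calL\colon W\to C_c^\infty(\Omega)$ with $\calL\phi_{*,j}=0$ and $\calL\sigma_i=y_i$ is symmetric on $W$. With all products taken in $L^2$, we define
\begin{align*}
a(v,w)&=(\calL\Pi v,\Pi w)+(\calL\Pi v,w^\perp)+(v^\perp,\calL\Pi w)\\
&\qquad+(\nabla v^\perp,\nabla w^\perp)+\frac2\varepsilon\sum_{i=1}^{2p}(y_i,v^\perp)(y_i,w^\perp).
\end{align*}
This form is symmetric and satisfies $a(v,w)=(\calL v,w)$ for $v\in W$. Since $W\subset C_c^\infty(\Omega)$, integration by parts shows that $a(v,w)=(\nabla v,\nabla w)+(v,\calP w)$ with an operator $\calP$ as in the theorem. If $c\in\R^{2p}$ contains the coefficients of the $\sigma_i$ in $\Pi v$ and $\gamma_i=(y_i,v^\perp)$, then
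\begin{equation}\label{eq:coercive}
a(v,v)=\varepsilon|c|^2+2c^T\gamma+\frac2\varepsilon|\gamma|^2+\|\nabla v^\perp\|_{L^2}^2\ge\frac\varepsilon2|c|^2+\|\nabla v^\perp\|_{L^2}^2.
\end{equation}
Thus, $a$ is nonnegative, its kernel is the span of the orbitals, and it is coercive on their orthogonal complement.

\emph{Step 2: the ground state.} Let $\rho_*=\phibf_*\cdot\phibf_*$ and $\vartheta=-|\cdot|^{-1}*\rho_*$. Then~\eqref{eq:rHF} becomes
\[
\calE(\phibf)=\frac12\sum_{j=1}^pa(\phi_j,\phi_j)+\frac12\calD(\rho-\rho_*,\rho-\rho_*)-\frac12\calD(\rho_*,\rho_*).
\]
The first two terms are nonnegative, and both vanish precisely if $\phibf$ has the span of $\phibf_*$. The mean-field operator at $\phibf_*$ is $-\Delta+\calP$, with the form $a$. By~\eqref{eq:coercive}, its eigenvalues satisfy $\lambda_1=\dots=\lambda_p=0<\lambda_{p+1}$. In particular, $\Lambda_{\phibf_*}=0$, and $\calK_*=-\Delta+\calP+\calB$ is coercive on $X$. This proves (a).

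\emph{Step 3: the Newton sequence.} By the definition of $\calL$ and by~\eqref{eq:y}, we have
\[
\gbf_k:=\calK_*\fbf_k=\ybf_k+\calB\fbf_k,\qquad
\calK_*\ubf_k=(\ybf_k-r\ybf_{k'})Z_k+\calB\ubf_k=\gbf_kZ_k.
\]
Moreover, $\out{\sigbf}{\gbf_k}=G_k$. Hence, $\gbf_k$ has rank $p$, and $\out{\gbf_k}{\ubf_k}=G_k^TU_k$ is symmetric. This means that $(\ubf_k,\varTheta_k)$ is the unique solution of~\eqref{eq:system}, so that
\[
\calT(\fbf_k)=\fbf_k-\ubf_kZ_k^{-1}=r\fbf_{k'}.
\]
Assertion (b) now follows from Lemma~\ref{lem:rays}. For (c), we take $\delta=\|\ebf_0\|_V/2$. The Newton step is unique and continuous near each $\ebf_k$. Every frame close enough to $\phibf(\ebf_{-n})$ therefore has an error of norm larger than $\delta$ after $n$ steps. Since $\phibf(\ebf_{-n})\to\phibf_*$, the proof is complete.
\end{proof}

\begin{remark}[Galerkin discretizations]
Steps 2 and 3 remain valid if $\tilde V$ is replaced by any closed subspace containing $W$. In particular, the instability already occurs on the Stiefel manifold of $3p\times p$ matrices.
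\end{remark}

\section{Examples and Consequences for Computations}\label{sect:examples}
For linear problems, the gauge condition number is determined by three eigenvalues.

\begin{example}[Linear eigenvalue problem]
Let $\calE(\phibf)=\frac12\sum_ja(\phi_j,\phi_j)$, where $a$ is the form of a symmetric matrix, or of a Dirichlet Schr\"odinger operator with bounded potential on a bounded domain. Assume that its eigenvalues $\lambda_1\le\lambda_2\le\dots$ satisfy $\lambda_p<\lambda_{p+1}$. If $\phibf_*$ consists of the first $p$ eigenfunctions, then
\[
\langle\calK_*\vbf,\vbf\rangle=\sum_{j=1}^p\big(a(v_j,v_j)-\lambda_j\|v_j\|_{L^2}^2\big),\qquad
\chi=\frac{\lambda_{p+1}-\lambda_1}{\lambda_{p+1}-\lambda_p}.
\]
For the upper bound on $\chi$, one uses in~\eqref{eq:chi} the form in which all $\lambda_j$ are replaced by $\lambda_p$. For the lower bound, one rotates the $(p+1)$st eigenfunction from the last component of $\vbf$ into the first. By Theorem~\ref{th:general}, the method converges locally if the occupied eigenvalues spread over less than twice the gap, $\lambda_p-\lambda_1<2(\lambda_{p+1}-\lambda_p)$. For $p=2$, it converges locally for every positive gap, and the worst-case rate is exactly
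\[
r_*=\frac{(\lambda_2-\lambda_1)^2}{(\lambda_3-\lambda_1)^2+(\lambda_3-\lambda_2)^2}.
\]
For the Dirichlet Laplacian on an interval, this gives $r_*=9/89$.
\end{example}

\begin{example}[The smallest case]
For a $3\times3$ matrix and $p=2$, the error is a row $(x,y)$, and $\gbf=(d_1x,d_2y)$ with $d_j=\lambda_3-\lambda_j$. The symmetry condition in~\eqref{eq:system} forces $\ubf$ to be parallel to $\gbf$, and one finds
\[
\calT(x,y)=\frac{(d_1-d_2)^2\,xy}{d_1^4x^2+d_2^4y^2}\,\big(d_2^2\,y,\ d_1^2\,x\big).
\]
The ray through $(d_2,d_1)$ is invariant, with the factor $r_*=(d_1-d_2)^2/(d_1^2+d_2^2)$.
\end{example}

These results do not contradict the fast convergence on the Stiefel manifold reported in~\cite{APS24}. The implementation there stops MINRES after at most $15$ iterations and safeguards the step. Likewise, the good results of~\cite{SACS25} on the Stiefel manifold are obtained by discarding small eigenvalues of the Hessian. Theorems~\ref{th:two} and~\ref{th:inst} show that such variants cannot be justified as approximations of a quadratically convergent exact iteration. They need an analysis of their own, as given for truncated conjugate gradients in~\cite{RB23b}.

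\section{Conclusion}
We have analyzed the exact, undamped Newton method on the real Stiefel manifold with the $qR$ or polar retraction near nondegenerate minimizers of invariant energies. For two orbitals, the spans always converge locally, with an explicit linear rate. For three or more orbitals, they converge locally if $\chi<3$, whereas a gapped reduced Hartree--Fock ground state can be unstable. Omitting the vertical part of the step restores local convergence in all cases.

Several questions remain open. We do not know whether the bound $\chi<3$ is optimal. Theorem~\ref{th:inst} says nothing about the iterates after they have left the neighborhood of the ground state. Its proof also uses a nonlocal pseudopotential, and we do not know whether instability occurs for purely local potentials or for linear eigenvalue problems.

\begin{thebibliography}{ZLOM26}

\bibitem[AIDV09]{AIDV09}
P.-A. Absil, M.~Ishteva, L.~De~Lathauwer, and S.~Van~Huffel.
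A geometric Newton method for Oja's vector field.
\emph{Neural Comput.}, 21, 2009. arXiv:0804.0989.

\bibitem[AMS08]{AMS08}
P.-A. Absil, R.~Mahony, and R.~Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}.
Princeton University Press, 2008.

\bibitem[APS24]{APS24}
R.~Altmann, D.~Peterseim, and T.~Stykel.
Riemannian Newton methods for energy minimization problems of Kohn--Sham type.
\emph{J. Sci. Comput.}, 101:6, 2024. Statements and numbering are cited from the preprint arXiv:2307.13820.

\bibitem[Bou23]{Bou23}
N.~Boumal.
\emph{An Introduction to Optimization on Smooth Manifolds}.
Cambridge University Press, 2023.

\bibitem[EAS98]{EAS98}
A.~Edelman, T.~A. Arias, and S.~T. Smith.
The geometry of algorithms with orthogonality constraints.
\emph{SIAM J. Matrix Anal. Appl.}, 20:303--353, 1998.

\bibitem[GO83]{GO83}
A.~Griewank and M.~R. Osborne.
Analysis of Newton's method at irregular singularities.
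\emph{SIAM J. Numer. Anal.}, 20:747--773, 1983.

\bibitem[HJ13]{HJ13}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem[Irw80]{Irw80}
M.~C. Irwin.
A new proof of the pseudostable manifold theorem.
\emph{J. London Math. Soc.}, 21:557--566, 1980.

\bibitem[KB82]{KB82}
L.~Kleinman and D.~M. Bylander.
Efficacious form for model pseudopotentials.
\emph{Phys. Rev. Lett.}, 48:1425--1428, 1982.

\bibitem[LL01]{LL01}
E.~H. Lieb and M.~Loss.
\emph{Analysis}. Second edition, American Mathematical Society, 2001.

\bibitem[RB23a]{RB23a}
Q.~Rebjock and N.~Boumal.
Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions.
arXiv:2303.00096, 2023.

\bibitem[RB23b]{RB23b}
Q.~Rebjock and N.~Boumal.
Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices.
arXiv:2311.07404, 2023.

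\bibitem[SACS25]{SACS25}
C.~O. da~Silva, Y.~A. Aoto, F.~F.~G.~S. Costa, and M.~F. da~Silva.
A thorough study of Riemannian Newton's method.
arXiv:2506.09297, 2025.

\bibitem[Sch83]{Sch83}
R.~B. Schnabel.
Quasi-Newton methods using multiple secant equations.
Technical report, University of Colorado, Boulder, 1983.

\bibitem[ZBJ15]{ZBJ15}
Z.~Zhao, Z.-J. Bai, and X.-Q. Jin.
A Riemannian Newton algorithm for nonlinear eigenvalue problems.
\emph{SIAM J. Matrix Anal. Appl.}, 36:752--774, 2015.

\bibitem[Zen23]{Zen23}
Z.~Zeng.
A Newton's iteration converges quadratically to nonisolated solutions too.
\emph{Math. Comp.}, 92, 2023. arXiv:2101.09180.

\bibitem[ZLOM26]{ZLOM26}
H.~Zeng, Y.~Liu, W.~Ouyang, and A.~Milzarek.
A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection.
arXiv:2601.01575, 2026.

\end{thebibliography}
\end{document}
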